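\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\abs}[1]{\vert #1\vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Tb}{\boldsymbol{\Theta}}
\newcommand{\Lb}{\boldsymbol{\Lambda}}
\newcommand{\Db}{\boldsymbol{\Delta}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\eb}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
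\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{An elementary proof of the Jacobian formula\\ for the weighted Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Pouliquen, Gon\c{c}alves, Massias and Vayer for the Jacobian of the Graphical Lasso in its regularization weights. One identity for the difference of two inverse matrices yields both the existence of the Jacobian and its value, with no proximal operator and no implicit function theorem.
\end{abstract}

\section{Introduction}

The Graphical Lasso (GLASSO) \cite{banerjee} turns an empirical covariance matrix $\Sb\in\mathbb{R}^{p\times p}$ into a sparse precision matrix. Given \emph{weights} $\Lb$, that is, a symmetric matrix with nonnegative entries, it returns
\begin{equation}\label{eq:glasso}
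  \hat\Tb(\Lb)=\argmin_{\Tb\succ0}\
  \underbrace{-\logdet(\Tb)+\ip{\Sb}{\Tb}+\ip{\Lb}{\abs{\Tb}}}_{=\Phi(\Tb,\Lb)}\,.
\end{equation}
In the scalar case all weights equal some $\lambda>0$, and we write $\hat\Tb(\lambda)$. To tune the weights by gradient descent on a criterion $\cC(\hat\Tb(\Lb))$, one needs the Jacobian of $\hat\Tb$. Pouliquen, Gon\c{c}alves, Massias and Vayer \cite[Props.~3 and~4]{pouliquen} give it in closed form under a non-degeneracy assumption. They differentiate the fixed point equation of proximal gradient descent, taking the differentiability of $\hat\Tb$ as given.

In this paper we subtract the optimality conditions at two nearby weights. The difference of the two solutions then satisfies an \emph{exact} linear system, whose limit is the Jacobian formula.

Section~\ref{sec:scalar} recalls the optimality conditions. It also shows that the scalar formula takes a few lines, and needs no non-degeneracy, if differentiability is granted as in \cite{pouliquen}. Section~\ref{sec:matrix} proves the full result, Theorem~\ref{thm:main}, which covers scalar and matrix weights and includes differentiability. Section~\ref{sec:examples} checks it on an example.

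\paragraph{Related work}
The fixed point method of \cite{pouliquen} comes from \cite{bertrand}. The scalar formula appears earlier, as a differential equation along the regularization path, in the work of Zhou and Wu \cite[Prop.~3.1, Sec.~7.3]{zhou}. They obtain continuity by compactness, freeze the signs, and approximate the objective to second order. We keep their order of steps. The matrix to be inverted also occurs in support recovery \cite{ravikumar} and in the influence function of the GLASSO \cite{louvet}. Lipschitz dependence on $\Sb$ is proved in \cite{chen}, by smoothing the penalty and applying an implicit function theorem.

The shortest complete argument previously available, to our knowledge, is the specialization of classical sensitivity analysis \cite{fiacco,lewis,vaiter}. One builds a smooth branch on the support with the implicit function theorem, checks that it solves \eqref{eq:glasso}, and differentiates it. That argument is brief once the theorem is quoted. Ours needs neither the theorem nor the auxiliary branch, and uses one Cauchy--Schwarz estimate in their place. Its two ingredients, the resolvent identity and the monotonicity of subgradients, are classical. We claim only the proof obtained by combining them.

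\paragraph{Notation}
The Frobenius inner product and norm are $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$. Absolute values, signs, the order $\le$ and the product $\odot$ act entrywise, with $\sign(0)=0$. The operator $\vect$ stacks columns, and $\cS$ is the set of nonzero coordinates of $\vect(\hat\Tb(\Lb))$. Subscripts $\cS$ select subvectors and submatrices. For $\Ab,\Bb\succ0$ we have $\vect(\Bb\Xb\Ab)=(\Ab\otimes\Bb)\vect(\Xb)$. The Kronecker product $\Ab\otimes\Bb$ is symmetric, and its eigenvalues are the products of those of $\Ab$ and $\Bb$. In particular, its principal submatrices are positive definite.

\section{The scalar case}\label{sec:scalar}

We start with the standard facts about \eqref{eq:glasso}. They are stated for general weights, so that they also serve in Section~\ref{sec:matrix}.

\begin{proposition}\label{prop:kkt}
Problem \eqref{eq:glasso} has at most one solution. A matrix $\Tb\succ0$ is that solution if and only if $\Ub=\Tb^{-1}-\Sb$ satisfies
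\begin{equation}\label{eq:kkt}
  \abs{\Ub}\le\Lb\qquad\text{and}\qquad \Ub\odot\Tb=\Lb\odot\abs{\Tb}\,.
\end{equation}
If a solution exists at $\Lb$, then one exists at all weights near $\Lb$.
\end{proposition}

\begin{proof}
The objective is strictly convex, and its smooth part has gradient $-\Ub$. For $a\ge0$, the subgradients of $a\abs{\cdot}$ at $\theta$ are the numbers $u$ with $\abs{u}\le a$ and $u\theta=a\abs{\theta}$. So \eqref{eq:kkt} is Fermat's rule. For the last claim, let $\Xb\succ0$. From $\abs{\Ub}\le\Lb$ and $\norm{\Xb}\le\tr(\Xb)$ we get
\[
  \Phi(\Xb,\Lb+\Hb)\ \ge\ -\logdet(\Xb)+\ip{\Tb^{-1}}{\Xb}-\norm{\Hb}\norm{\Xb}
  \ \ge\ -\logdet(\Xb)+c\tr(\Xb)\,,
\]
where $c=1/\norm{\Tb}-\norm{\Hb}$ is positive for small $\Hb$. The right side tends to $+\infty$ when an eigenvalue of $\Xb$ tends to $0$ or $\infty$, so the minimum is attained.
\end{proof}

From now on $\Tb$ is the solution at the weights under consideration, $\Wb=\Tb^{-1}$ and $\Ub=\Wb-\Sb$. If the derivative is known to exist, the equality in \eqref{eq:kkt} already determines it.

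\begin{proposition}\label{prop:scalar}
If $\lambda\mapsto\hat\Tb(\lambda)$ has a derivative $\hat\Jb$ at some $\lambda>0$, then
\begin{equation}\label{eq:scalar}
  \vect(\hat\Jb)_\cS=-\big[(\Wb\otimes\Wb)_{\cS,\cS}\big]^{-1}\vect(\sign\Tb)_\cS\,,
  \qquad \vect(\hat\Jb)_{\cS^c}=0\,.
\end{equation}
\end{proposition}

\begin{proof}
As a function of $\lambda$, $\Ub$ has derivative $-\Wb\hat\Jb\Wb$, so $\abs{\Tb}=\Ub\odot\Tb/\lambda$ is differentiable too. If $\Theta_{ij}=0$, the one-sided derivatives of $\abs{\Theta_{ij}}$ are $\pm\abs{\hat J_{ij}}$, hence $\hat J_{ij}=0$. Otherwise $U_{ij}=\lambda\sign\Theta_{ij}$ with a locally constant sign, hence $(\Wb\hat\Jb\Wb)_{ij}=-\sign\Theta_{ij}$. Vectorizing gives \eqref{eq:scalar}.
\end{proof}

\section{Matrix of hyperparameters}\label{sec:matrix}

We now allow general weights and no longer assume differentiability. Proposition~\ref{prop:scalar} will not be used. Our hypothesis is that of \cite[Assumption~2]{pouliquen}, written entry by entry.

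\begin{assumption}[Non-degeneracy]\label{ass:nd}
The solution $\Tb=\hat\Tb(\Lb)$ satisfies $\abs{U_{ij}}<\Lambda_{ij}$ whenever $\Theta_{ij}=0$.
\end{assumption}

Weights may vanish on the support, so an unpenalized diagonal is allowed.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:nd}, $\hat\Tb$ is differentiable at $\Lb$. More precisely, as the weights $\Lb+\Hb$ tend to $\Lb$, we have $\hat\Tb(\Lb+\Hb)=\Tb+\hat\Jb(\Hb)+O(\norm{\Hb}^2)$, where
\begin{equation}\label{eq:jac}
  \vect(\hat\Jb(\Hb))_\cS=-\big[(\Wb\otimes\Wb)_{\cS,\cS}\big]^{-1}\vect(\Hb\odot\sign\Tb)_\cS\,,
  \qquad \vect(\hat\Jb(\Hb))_{\cS^c}=0\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Tb',\Wb',\Ub'$ correspond to the weights $\Lb+\Hb$, and put $\Db=\Tb'-\Tb$. Then $\Ub-\Ub'=\Wb-\Wb'=\Wb'\Db\Wb$, that is,
\begin{equation}\label{eq:key}
  (\Wb\otimes\Wb')\vect(\Db)=\vect(\Ub-\Ub')\,.
\end{equation}
We use this identity twice.

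\smallskip\noindent\emph{Take its inner product with $\vect(\Db)$.}
By \eqref{eq:kkt},
\[
  \ip{\Ub}{\Db}\le\ip{\Lb}{\abs{\Tb'}-\abs{\Tb}}
  \qquad\text{and}\qquad
  \ip{\Ub'}{\Db}\ge\ip{\Lb+\Hb}{\abs{\Tb'}-\abs{\Tb}}\,.
\]
The eigenvalues of $\Wb\otimes\Wb'$ are at least $1/(\norm{\Tb}\norm{\Tb'})$, so
\[
  \frac{\norm{\Db}^2}{\norm{\Tb}\norm{\Tb'}}
  \ \le\ \ip{\Ub-\Ub'}{\Db}
  \ \le\ \ip{\Hb}{\abs{\Tb}-\abs{\Tb'}}
  \ \le\ \norm{\Hb}\norm{\Db}\,.
\]
Thus $\norm{\Db}\le\norm{\Hb}\norm{\Tb}(\norm{\Tb}+\norm{\Db})$, which gives $\norm{\Db}\le2\norm{\Tb}^2\norm{\Hb}$ once $\norm{\Hb}\norm{\Tb}\le1/2$. Hence $\Tb'-\Tb$ is $O(\norm{\Hb})$, and so is $\Wb'-\Wb=\Ub'-\Ub$.

\smallskip\noindent\emph{Keep its rows in $\cS$.}
By the first step, strict inequalities persist for small $\Hb$. Off the support we still have $\abs{U'_{ij}}<\Lambda_{ij}+H_{ij}$, so \eqref{eq:kkt} forces $\Theta'_{ij}=0$. On the support, $\Theta'_{ij}$ still has the sign of $\Theta_{ij}$, so \eqref{eq:kkt} gives $U_{ij}-U'_{ij}=-H_{ij}\sign\Theta_{ij}$. With \eqref{eq:key}, this yields the exact system
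\begin{equation}\label{eq:exact}
  (\Wb\otimes\Wb')_{\cS,\cS}\vect(\Db)_\cS=-\vect(\Hb\odot\sign\Tb)_\cS\,,
  \qquad \vect(\Db)_{\cS^c}=0\,.
\end{equation}
Replacing $\Wb'$ by $\Wb$ changes the left side by $O(\norm{\Hb}^2)$. Multiplying by the fixed matrix $[(\Wb\otimes\Wb)_{\cS,\cS}]^{-1}$ then gives $\Db=\hat\Jb(\Hb)+O(\norm{\Hb}^2)$.
\end{proof}

It remains to translate \eqref{eq:jac} into the notation of \cite{pouliquen}, which involves a step size $\gamma>0$ and the matrix $\hat{\mathbf{Z}}=\Tb+\gamma\Ub$. By \eqref{eq:kkt}, $\abs{\hat Z_{ij}}>\gamma\Lambda_{ij}$ holds exactly when $\Theta_{ij}\neq0$, and then $\sign\hat Z_{ij}=\sign\Theta_{ij}$. So their index set is our $\cS$.

\paragraph{Jacobian with respect to $\lambda$}
Their matrix $\Eb$ equals $-\gamma\sign\Tb$. Taking for $\Hb$ a multiple of the all-ones matrix shows that the derivative in $\lambda$ exists and is given by \eqref{eq:scalar}. This is \cite[Prop.~3]{pouliquen}.

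\paragraph{Jacobian with respect to $\Lambda_{kl}$}
Formula \eqref{eq:jac} makes sense for every matrix $\Hb$. With $(\eb_k)$ the canonical basis, linearity gives
\[
  \hat\Jb(\Hb)=\sum_{k,l}H_{kl}\,\hat\Jb_{(\Lambda_{kl})}\,,
  \qquad\text{where}\quad \hat\Jb_{(\Lambda_{kl})}=\hat\Jb(\eb_k\eb_l^\top)\,.
\]
These are the matrices of \cite[Prop.~4]{pouliquen}, with $\Eb_{(\Lambda_{kl})}=-\gamma\sign(\Theta_{kl})\,\eb_k\eb_l^\top$. Two details of the printed statement need care.

First, the factor $\gamma$ is missing there from $\Eb_{(\Lambda_{kl})}$, although it is present in $\Eb$. It must be restored, since the Jacobian cannot depend on $\gamma$.

Second, if $\Lb$ may be non-symmetric, then \eqref{eq:glasso} depends only on $(\Lb+\Lb^\top)/2$, to which Theorem~\ref{thm:main} applies. The partial derivative in the single entry $\Lambda_{kl}$ is therefore $(\hat\Jb_{(\Lambda_{kl})}+\hat\Jb_{(\Lambda_{lk})})/2$, the symmetric part of $\hat\Jb_{(\Lambda_{kl})}$. The gradient $\nabla\cC(\Tb)$ is symmetric, so the derivative of the criterion is $\ip{\nabla\cC(\Tb)}{\hat\Jb_{(\Lambda_{kl})}}$, as in \cite{pouliquen}.

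\section{Examples}\label{sec:examples}

\paragraph{A closed-form check}
Let $0<r<1$ and
\[
  \Sb=\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad
  \Bb=\begin{pmatrix}0&1\\ 1&0\end{pmatrix},\qquad \Lb=t\Bb\,,\quad t>0\,.
\]
Conditions \eqref{eq:kkt} hold for $\Wb=\mathbf{I}+\max(r-t,0)\,\Bb$. For $t<r$ the support is full and $\Theta_{12}<0$, so \eqref{eq:jac} gives $\hat\Jb(\Bb)=\Tb\Bb\Tb$. This is indeed the derivative of $\Wb^{-1}$ in $t$. For $t>r$ the solution is constant, and \eqref{eq:jac} gives $0$.

\paragraph{Degenerate weights}
At $t=r$, Assumption~\ref{ass:nd} fails and the path has a kink. The same happens in any dimension whenever $\Theta_{kl}=0$ and $\abs{U_{kl}}=\Lambda_{kl}>0$. Raising $\Lambda_{kl}=\Lambda_{lk}$ by $\varepsilon$ preserves \eqref{eq:kkt}, so $\Ub$ does not move. Lowering it by $\varepsilon$ moves $U_{kl}$ by at least $\varepsilon$. For positive weights, Assumption~\ref{ass:nd} is therefore also necessary for differentiability in $\Lb$.

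\section*{Conclusion}

The Jacobian of the weighted GLASSO follows from the optimality conditions and the identity $\Wb-\Wb'=\Wb'(\Tb'-\Tb)\Wb$. An inner product shows that the solution moves little, and the rows on the support say exactly how it moves. This proves the formulas of \cite{pouliquen}, together with the differentiability on which they rest.

\begin{thebibliography}{99}\footnotesize

\bibitem{banerjee}
O.~Banerjee, L.~El~Ghaoui and A.~d'Aspremont.
Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data.
\emph{J. Mach. Learn. Res.}, 9, 2008.

\bibitem{bertrand}
Q.~Bertrand, Q.~Klopfenstein, M.~Massias, M.~Blondel, S.~Vaiter, A.~Gramfort and J.~Salmon.
Implicit differentiation for fast hyperparameter selection in non-smooth convex learning.
\emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:2105.01637.

\bibitem{chen}
R.~Chen, H.~Xu and H.~Z\"ahle.
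Distributional stability of sparse inverse covariance matrix estimators.
arXiv:2407.05110, 2024.

\bibitem{fiacco}
A.~V.~Fiacco.
Sensitivity analysis for nonlinear programming using penalty methods.
\emph{Math. Program.}, 10, 1976.

\bibitem{lewis}
A.~S.~Lewis.
Active sets, nonsmoothness, and sensitivity.
\emph{SIAM J. Optim.}, 13, 2003.

\bibitem{louvet}
G.~Louvet, J.~Raymaekers, G.~Van~Bever and I.~Wilms.
The influence function of graphical lasso estimators.
\emph{Econometrics and Statistics}, 2023. arXiv:2209.07374.

\bibitem{pouliquen}
C.~Pouliquen, P.~Gon\c{c}alves, M.~Massias and T.~Vayer.
Implicit differentiation for hyperparameter tuning the weighted Graphical Lasso.
\emph{GRETSI}, 2023. arXiv:2307.02130.

\bibitem{ravikumar}
P.~Ravikumar, M.~J.~Wainwright, G.~Raskutti and B.~Yu.
High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence.
\emph{Electron. J. Stat.}, 5, 2011.

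\bibitem{vaiter}
S.~Vaiter, C.~Deledalle, J.~Fadili, G.~Peyr\'e and C.~Dossal.
The degrees of freedom of partly smooth regularizers.
\emph{Ann. Inst. Statist. Math.}, 69, 2017. arXiv:1404.5557.

\bibitem{zhou}
H.~Zhou and Y.~Wu.
A generic path algorithm for regularized statistical estimation.
\emph{J. Amer. Statist. Assoc.}, 109, 2014. arXiv:1201.3571.

\end{thebibliography}

\end{document}
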